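# Updating and Axiomatizing Reachability using Nelson's Predicates: The Role of Directed Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines where reachability can be handled precisely in first-order logic by means of Nelson's predicates, which record the paths that avoid a bounded number of given nodes. Results of two kinds are known for acyclic graphs and for functional graphs: reachability has first-order update formulas, and finitely many first-order axioms fix its meaning on finite models. We consider any class of finite directed graphs that is closed under subgraphs. We show that each of these properties holds, for some bound on the number of avoided nodes, if and only if the class has bounded directed treewidth. At width $w$ it suffices to avoid $4w+4$ nodes.

On arbitrary graphs, other predicates built from transitive closure do not help. Take finitely many predicates, reachability among them, that are defined from the edge relation alone in first-order logic with transitive closure over single nodes, with parameters and nesting allowed. We show that they never have first-order update formulas for edge removal.

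## 1. Introduction

This paper asks what acyclic graphs and functional graphs have in common that makes reachability in them accessible to first-order logic.

The question comes from the work of Lev-Ami, Immerman, Reps, Sagiv, Srivastava and Yorsh [LIR+09], who verify heap-manipulating programs by replacing transitive closure with a relation symbol constrained by first-order axioms. The same two classes are singled out twice in their paper, for apparently unrelated reasons.

- They prove that a finite acyclic model of the unfolding axiom $T_1$ interprets reachability correctly. They prove the same for finite functional models of Nelson's axioms [Nel83], which use a ternary predicate for paths that avoid a node.
- They recall that reachability has precise first-order update formulas on acyclic graphs [DS95] and, with an auxiliary ternary relation, on functional graphs [Hes03]. They note that no such formula was known for general graphs.

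Many data structures belong to neither class. Examples are doubly-linked lists, trees with parent pointers, and shared acyclic structures with a few back edges. It is natural to let Nelson's predicate avoid $k$ nodes, and to ask how far the two results then extend. We call $k$ the *order* of the predicate.

Our results are as follows.

**A characterization.** On a subgraph-closed class of finite graphs, the two properties are equivalent. Each holds at some order exactly when the class has bounded directed treewidth (Theorem 2.1). This is also exactly when the predicates of some fixed order define those of all higher orders.

**Update formulas.** We give explicit update formulas of order $4w+4$ for all graphs of directed treewidth at most $w$. They rest on two identities that follow from the coloring axioms of [LIR+09]. Order at least $w$ is necessary.

**A finite axiomatization.** The same identities lead to a single first-order sentence for each $w$. It holds in all finite graphs of directed treewidth at most $w$, and every finite model of it interprets the predicates correctly. No induction scheme is involved.

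**General graphs.** Datta et al. [DKM+18] have shown that reachability can be maintained by first-order formulas on all graphs, using auxiliary data that depend on the history of the updates. The derived predicates of a shape analysis such as TVLA are instead defined from the current graph by formulas of FO(TC). We show that no finite set of such predicates over the edge relation suffices (Theorem 6.1). Here, as in [LIR+09], transitive closure is applied to binary relations on nodes.

**Outline.** Section 2 fixes the setting and states the characterization. Section 3 constructs the update formulas, and Section 4 the axiomatization. Section 5 proves the converse implications. Section 6 treats general graphs. Sections 7 and 8 discuss related work and open questions.

## 2. Preliminaries

### 2.1 Notation

*Graphs.* A graph $G=(V,f)$ is a nonempty set with a binary edge relation. Paths are directed and may have length 0. For $X\subseteq V$, let
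$$f^X(u,v)\;\equiv\; f(u,v)\wedge u\notin X,$$
and let $R_X$ be the reflexive, transitive closure of $f^X$. Thus $R_X(u,v)$ says that some path from $u$ to $v$ uses no edge out of $X$. We write $X+y$ for $X\cup\{y\}$.

*Syntax.* The vocabulary $\tau_k$ consists of $f$ and symbols $r_0,\dots,r_k$, where $r_j$ has arity $j+2$. These are **Nelson's predicates of order $k$**. In formulas, $R_X(u,v)$ stands for $r_j(x_1,\dots,x_j,u,v)$, where $X=\{x_1,\dots,x_j\}$. Quantification over sets of bounded size, and unions and intersections of such sets, are abbreviations of first-order formulas.

*Semantics.* We write $G[k]$ for the expansion of $G$ to $\tau_k$ in which each $r_j$ has its intended meaning. A formula is **TC valid** if it holds whenever the predicates have their intended meaning.

*Axioms.* We recall the following TC-valid schemes from [LIR+09]. In them, $g$ and $h$ are edge relations, $g_{\rm tc}$ and $h_{\rm tc}$ are the symbols for their closures, and $A$ is a set definable with parameters.

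- $T_1[g]$: $\;g_{\rm tc}(u,v)\leftrightarrow u=v\vee\exists z\,(g(u,z)\wedge g_{\rm tc}(z,v))$.
- **Trans**$[g]$: $g_{\rm tc}$ is transitive.
- **NoExit**$[A,g]$: if no $g$-edge leaves $A$, then no $g_{\rm tc}$-pair leaves $A$.
- **NewStart**$[A,h,g]$: if all $g$-edges within $A$ are $h$-edges, then $g_{\rm tc}(u,v)\wedge\neg h_{\rm tc}(u,v)$ implies $g_{\rm tc}(u,z)\wedge g_{\rm tc}(z,v)$ for some $z\notin A$.

All of them follow from $T_1$ and the induction scheme **IND**. We apply them to the relations $f^X$, with $R_X$ as the closure symbol.

### 2.2 Setting

Let $\mathcal C$ be a class of finite graphs, closed under isomorphism.

We say that $\mathcal C$ has **precise updates of order $k$** if, for each $j\le k$, there is a first-order $\tau_k$-formula with two extra parameters $s,t$ that has the following property. For every $G\in\mathcal C$ and every edge $(s,t)$ of $G$, the formula defines in $G[k]$ the predicate $r_j$ of the graph obtained by removing $(s,t)$.

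A first-order $\tau_k$-sentence is **exact for $\mathcal C$** if, for every $G\in\mathcal C$, the structure $G[k]$ is the unique expansion of $G$ to $\tau_k$ that satisfies it. No further symbols are allowed in the sentence.

**Theorem 2.1.** *Let $\mathcal C$ be a class of finite graphs that is closed under subgraphs. The following are equivalent.*

1. *$\mathcal C$ has bounded directed treewidth.*
2. *For some $k$, $\mathcal C$ has precise updates of order $k$.*
3. *For some $k$, there is a $\tau_k$-sentence that is exact for $\mathcal C$.*
4. *For some $k$, every $r_j$ is definable throughout $\mathcal C$ by a first-order $\tau_k$-formula.*

*If the directed treewidth is at most $w$, then (2)–(4) hold with $k=4w+4$, by formulas that depend only on $w$.*

Section 3 proves $(1)\Rightarrow(4)\Rightarrow(2)$, and Section 4 proves $(1)\Rightarrow(3)$. Section 5 proves $(2)\Rightarrow(1)$ and $(3)\Rightarrow(1)$.

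### 2.3 Directed Treewidth

Directed treewidth was introduced in [JRST01, Ree99]. It is 0 on acyclic graphs, and it never exceeds the treewidth of the underlying undirected graph. Our proofs use it only through three facts.

**(D1)** [JRST01, (3.1)] If $G$ has directed treewidth at most $w$, then it has no *haven of order $w+2$*. Such a haven assigns a strong component $\beta(S)$ of $G-S$ to every set $S$ of at most $w+1$ nodes, so that $S'\subseteq S$ implies $\beta(S)\subseteq\beta(S')$.

**(D2)** The directed grid theorem [KK15, Theorem 1.2 and Remark 3.4]. For every $N$, each graph of sufficiently large directed treewidth contains a *cylindrical wall of order $N$* as a subgraph. This consists of $N$ disjoint cycles, the *rings*, and $2N$ disjoint paths, the *spokes*. Each spoke meets each ring in a single subpath, possibly one node. The spokes occur on all rings in the same cyclic order. Odd spokes meet the rings in the order $1,\dots,N$, and even spokes meet them in the reverse order.

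**(D3)** If deleting $c$ nodes makes $G$ acyclic, then $G$ has directed treewidth at most $c$. This is immediate from the definition in [JRST01]: use these nodes as the root bag and as every guard, and make each other node a leaf.

We also use Ehrenfeucht–Fraïssé games and the locality theorems of Hanf and Gaifman, as presented in [Lib04].

## 3. Precise Update

Removing an edge raises the order of the predicates by one. The task is therefore to lower it again. The graphs in this section may be infinite, except in Proposition 3.4.

### 3.1 Two TC-Valid Identities

The first identity restores the edges out of one node.

**Lemma 3.1.** *For $y\notin X$, the following is a consequence of $T_1$ and **IND**, and hence is TC valid:*
$$R_X(u,v)\;\leftrightarrow\; R_{X+y}(u,v)\;\vee\;\big(R_{X+y}(u,y)\wedge\exists z\,(f(y,z)\wedge R_{X+y}(z,v))\big).\tag{I}$$

*Proof.* By **NoExit**, $R_{X+y}\subseteq R_X$. The right side therefore implies the left by $T_1$ and **Trans**.

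Conversely, fix $u$ and let $A$ be the set of $v$ that satisfy the right side. Then $u\in A$. Suppose that $v\in A$ and $f^X(v,v')$. If $v\ne y$, this edge extends the $R_{X+y}$-path that ends at $v$. If $v=y$, then $R_{X+y}(u,y)$ holds in either disjunct, and we take $z=v'$. So $v'\in A$, and **NoExit**$[A,f^X]$ finishes the proof. ∎

The second identity adapts the argument that Dong and Su [DS95] use for acyclic graphs. Given sets $Y$ and $Z$, write
$$S=Y\cap Z,\qquad W=Y\cup Z,\qquad L=\{v: R_S(z,v)\text{ for some }z\in Z\}.$$
We call $(Y,Z)$ a **split** if $L\cap Y\subseteq S$. Under the intended meaning, this says that every path from $Z$ to $Y$ contains a node of $S$.

Splits have two properties.

**(S1)** $Z\subseteq L$, and $L$ is closed under $f^S$, $R_Y$ and $R_Z$. This follows from $T_1$, **Trans**, and the inclusions $R_Y,R_Z\subseteq R_S$ given by (I).

**(S2)** On edges that start in $L$, the relations $f^Z$ and $f^W$ agree. On edges that start outside $L$, the relations $f^Y$ and $f^W$ agree. This follows from $L\cap Y\subseteq Z$ and $Z\subseteq L$, respectively.

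**Lemma 3.2.** *For a split $(Y,Z)$, the following is a consequence of $T_1$ and **IND**, and hence is TC valid:*
$$\begin{aligned}R_W(u,v)\;\leftrightarrow\;&\big(v\notin L\wedge R_Y(u,v)\big)\;\vee\;\big(u\in L\wedge R_Z(u,v)\big)\\ &\vee\;\exists p,q\,\big(p\notin L\wedge q\in L\wedge R_Y(u,p)\wedge f^W(p,q)\wedge R_Z(q,v)\big).\end{aligned}\tag{II}$$

*Proof.* By (S1), (S2) and **NewStart**$[L,f^W,f^Z]$, the second disjunct implies $R_W(u,v)$. So does the first, by **NewStart**$[\neg L,f^W,f^Y]$. The third disjunct is handled by these two cases and **Trans**.

Conversely, fix $u$ and let $A$ be the set of $v$ that satisfy the right side. The node $u$ satisfies one of the first two disjuncts. Suppose that $v\in A$ and $f^W(v,v')$. If $v$ satisfies the second or third disjunct, then so does $v'$. If $v$ satisfies the first, then $v'$ satisfies the first when $v'\notin L$, and the third when $v'\in L$. Now apply **NoExit**$[A,f^W]$. ∎

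### 3.2 Splittable Graphs

**Definition 3.3.** Let $k\ge1$. A graph is **$k$-splittable** if every set of $k+1$ nodes is contained in $Y\cup Z$ for some split $(Y,Z)$ with $|Y|,|Z|\le k$.

This property is expressed by a $\tau_k$-sentence, and it is preserved when edges are removed.

Acyclic graphs are 1-splittable, because among any two nodes one fails to reach the other. Functional graphs are 2-splittable. If three nodes $a,b,c$ lie on a cycle in this order, take $Y=\{a,b\}$ and $Z=\{a,c\}$. Otherwise the three nodes can be divided into nonempty sets $Y$ and $Z$ with no path from $Z$ to $Y$.

**Proposition 3.4.** *Every finite graph of directed treewidth at most $w$ is $(4w+4)$-splittable.*

*Proof.* We use the usual balanced-separator argument. Let $|X|=4w+5$. Suppose that, for every $S$ with $|S|\le w+1$, some strong component of $G-S$ contains a majority of $X$. These components form a haven of order $w+2$, contradicting (D1). So there is a set $S$ with $|S|\le w+1$ such that each strong component of $G-S$ contains at most $2w+2$ nodes of $X$.

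List these components so that no edge leads from a later one to an earlier one. Take the shortest initial part of the list that contains at least $w+2$ nodes of $X$. Let $X_1$ be the set of these nodes, and let $X_2=X\setminus(S\cup X_1)$. Then
$$|X_1|\le(w+1)+(2w+2)=3w+3,\qquad |X_2|\le(4w+5)-(w+2)=3w+3.$$
There is no path from $X_2$ to $X_1$ in $G-S$. Hence $(S\cup X_1,\;S\cup X_2)$ is the required split. ∎

### 3.3 The Update Formulas

**Proposition 3.5.** *For all $k\ge 1$ and $j$, there is a first-order $\tau_k$-formula that defines $r_j$ in every $k$-splittable graph.*

*Proof.* First let $|X|=k+1$. The formula existentially chooses a split $(Y,Z)$ with $|Y|,|Z|\le k$ and $X\subseteq W$. Identity (II) expresses $R_W$ by predicates of order $k$. Applying (I) once for each node of $W\setminus X$ then expresses $R_X$. The result is correct whichever split is chosen.

Now let $|X|=j+1$ with $j>k$. Write $X$ as a disjoint union $U\cup X'$ with $|X'|=k+1$. The graph $(V,f^U)$ is $k$-splittable, and its predicates of order $k$ are given by predicates of order $j$ of $G$. The first case, applied to this graph, expresses $R_X$ over $\tau_j$. The claim follows by induction on $j$. ∎

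**Proposition 3.6.** *Suppose that $r_{k+1}$ is first-order definable over $\tau_k$ throughout $\mathcal C$. Then $\mathcal C$ has precise updates of order $k$.*

*Proof.* Let $f'$ differ from $f$ only in edges out of $s$, and let $R'_X$ denote the predicates of $f'$. We have $R'_{X+s}=R_{X+s}$. This settles the case $s\in X$. For $s\notin X$, identity (I) for $f'$ gives
$$R'_X(u,v)\;\leftrightarrow\; R_{X+s}(u,v)\;\vee\;\big(R_{X+s}(u,s)\wedge\exists z\,(f'(s,z)\wedge R_{X+s}(z,v))\big).$$
For the removal of $(s,t)$, replace $f'(s,z)$ by $f(s,z)\wedge z\neq t$. Since $|X+s|\le k+1$, the right side is definable over $\tau_k$. ∎

This proves $(1)\Rightarrow(4)\Rightarrow(2)$ in Theorem 2.1. The same formula covers edge addition and pointer assignment, and only the graph before the update has to be splittable. Moreover, the correctness of the update follows from $T_1$, **IND**, and the sentence that expresses $k$-splittability.

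## 4. An Exact Axiomatization

We next show that, on finite models, identities (I) and (II) can take the place of induction. For $k\ge1$, let $N_k$ be the conjunction of the following finitely many $\tau_{2k}$-sentences.

- **(A1)** The value of $r_j(\bar x,u,v)$ depends only on $u$, $v$ and the set of entries of $\bar x$.
- **(A2)** $T_1[f^X]$ and **Trans**$[f^X]$ hold for $|X|\le2k$.
- **(A3)** Identity (I) holds for $|X|<2k$ and $y\notin X$.
- **(A4)** Identity (II) holds for all splits with $|Y|,|Z|\le k$.
- **(A5)** Every set of $k+1$ nodes is contained in $Y\cup Z$ for some such split.

Every $k$-splittable graph satisfies $N_k$ under the intended meaning.

**Theorem 4.1.** *In every finite model of $N_k$, and for every $X$ with $|X|\le k$, the relation $R_X$ is the reflexive, transitive closure of $f^X$.*

Fix a finite model of $N_k$. Until the end of the proof, $R_X$, $L$ and "split" refer to the predicates of this model, which are not yet known to be correct. Properties (S1) and (S2) remain available, because they used only (A2) and (A3).

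A **trap for $X$** is a pair $(C,b)$, where $C$ is a set of nodes and $b\notin C$, such that

- (a) $R_X(a,b)$ holds for some $a\in C$, and
- (b) whenever $c\in C$, $f^X(c,d)$ and $R_X(d,b)$ hold, we have $d\in C$.

Intuitively, the model claims a path from $C$ to $b$, but there is no edge by which the path could leave $C$. The next two lemmas move a trap from one set $X$ to another without enlarging $C$.

**Lemma 4.2.** *Let $(C,b)$ be a trap for $X$, where $|X|\le 2k$.*

1. *$(C\setminus X,\,b)$ is a trap for $X$.*
2. *If $|X|<2k$ and $y\notin X$, then $(C,b)$ or $(C,y)$ is a trap for $X+y$.*

*Proof.* (1) By $T_1$, if $d\in X$ and $R_X(d,b)$, then $d=b$. As $b\notin C$, the nodes $a$ and $d$ in conditions (a) and (b) lie outside $X$.

(2) We have $f^{X+y}\subseteq f^X$ and, by (I), $R_{X+y}\subseteq R_X$. So if some $a\in C$ satisfies $R_{X+y}(a,b)$, then $(C,b)$ is a trap for $X+y$.

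Suppose that no node of $C$ does. Take $a\in C$ with $R_X(a,b)$. By (I), we have $R_{X+y}(a,y)$, and there is a $z$ with $f(y,z)$ and $R_{X+y}(z,b)$. If $y$ were in $C$, condition (b) would give $z\in C$, contrary to our supposition. So $y\notin C$, and $(C,y)$ satisfies (a) for $X+y$.

For (b), let $c\in C$, $f^{X+y}(c,d)$ and $R_{X+y}(d,y)$. Identity (I), with the same $z$, gives $R_X(d,b)$. Hence $d\in C$. ∎

**Lemma 4.3.** *Let $(Y,Z)$ be a split with $|Y|,|Z|\le k$, and let $(C,b)$ be a trap for $W=Y\cup Z$. Then there is a trap $(C',b')$ for $Y$ or for $Z$ with $C'\subseteq C$.*

*Proof.* *Case 1: some $a\in C\cap L$ satisfies $R_W(a,b)$.* By (S1), the first and third disjuncts of (II) fail for $(a,b)$. So $R_Z(a,b)$ holds.

We claim that $(C\cap L,\,b)$ is a trap for $Z$. Let $c\in C\cap L$, $f^Z(c,d)$ and $R_Z(d,b)$. Then $d\in L$ by (S1), and $f^W(c,d)$ by (S2). The second disjunct of (II) gives $R_W(d,b)$. Hence $d\in C\cap L$.

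*Case 2: no node of $C\cap L$ satisfies this.* Take $a\in C\setminus L$ with $R_W(a,b)$. The first or the third disjunct of (II) holds for $(a,b)$. If the first holds, put $p=b$. Otherwise take $p$ and $q$ from the third. In either case $p\notin L$ and $R_Y(a,p)$, and the same disjunct shows that
$$R_Y(d,p)\ \text{ implies }\ R_W(d,b)\quad\text{for every }d.\tag{$*$}$$

Also $p\notin C$. This is clear when $p=b$. Otherwise $R_W(q,b)$ holds by the second disjunct of (II), so $p\in C$ would give $q\in C\cap L$. That is excluded in this case.

We claim that $(C\setminus L,\,p)$ is a trap for $Y$. Let $c\in C\setminus L$, $f^Y(c,d)$ and $R_Y(d,p)$. Then $f^W(c,d)$ by (S2), and $R_W(d,b)$ by $(*)$. Hence $d\in C$. Finally, $d\notin L$ by (S1), because $p\notin L$. ∎

*Proof of Theorem 4.1.* By $T_1$, the relation $R_X$ contains the closure of $f^X$. Suppose that $|X|\le k$ and that $R_X(u,v)$ holds although there is no $f^X$-path from $u$ to $v$. Then the set of nodes reached by $f^X$-paths from $u$, together with $v$, is a trap for $X$.

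Among all traps for all sets $X$ of size at most $k$, choose $(C,b)$ with $|C|$ least. Pick $y\in C$. By Lemma 4.2, there is a trap $(C_1,b_1)$ for $X+y$ with $C_1\subseteq C\setminus\{y\}$. Minimality forces $|X+y|=k+1$.

By (A5), $X+y$ is contained in $W=Y\cup Z$ for a split with $|Y|,|Z|\le k$. Repeated use of Lemma 4.2(2) gives a trap for $W$ whose first component is still $C_1$. Lemma 4.3 then gives a trap for $Y$ or for $Z$ whose first component is contained in $C_1$. This contradicts minimality. ∎

**Corollary 4.4.** *For each $k\ge1$, there is a first-order $\tau_k$-sentence whose finite models are exactly the structures $G[k]$ with $G$ finite and $k$-splittable.*

*Proof.* In $N_k$, replace $r_{k+1},\dots,r_{2k}$ by their definitions from Proposition 3.5. The resulting sentence holds in $G[k]$ whenever $G$ is $k$-splittable. Conversely, any finite model of it expands by these definitions to a model of $N_k$. By Theorem 4.1 it has the form $G[k]$, and by (A5) the graph $G$ is $k$-splittable. ∎

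Together with Proposition 3.4, this proves $(1)\Rightarrow(3)$.

## 5. Unbounded Directed Treewidth

Fix $k$, and let $\mathcal C$ be a subgraph-closed class of unbounded directed treewidth. We find graphs in $\mathcal C$ on which the predicates of order $k$ carry only local information. Some care is needed because we cannot control the lengths of the paths in a wall.

### 5.1 Cylinders

Let $Q$ be the following acyclic graph. It has $k+1$ disjoint paths, the *lanes*, each leading from an *entry* to a different node, its *exit*. It also has $2k$ further edges, the *rungs*, which join the lanes in the sequence
$$1\to2,\quad 2\to3,\quad\dots,\quad k\to k+1,\quad k+1\to k,\quad\dots,\quad 2\to1.$$
The ends of the rungs are distinct and are the inner nodes of the lanes. On each lane they occur in the order of this sequence. Every entry of $Q$ reaches every exit.

For $\ell\ge1$, an **$\ell$-sector** is a subdivision of $Q$ in which every edge receives at least $\ell$ inner nodes. The original nodes of $Q$ are its *main nodes*. An **$(n,\ell)$-cylinder** consists of disjoint $\ell$-sectors $B_0,\dots,B_{n-1}$, with an edge from each exit of $B_i$ to the corresponding entry of $B_{(i+1)\bmod n}$. The lanes of a cylinder close up into $k+1$ disjoint cycles.

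**Lemma 5.1.** *For all $n\ge 3$ and $\ell\ge1$, the class $\mathcal C$ contains an $(n,\ell)$-cylinder, and also a disjoint union of two $(n,\ell)$-cylinders.*

*Proof.* By (D2), $\mathcal C$ contains walls of arbitrarily large order. In such a wall, select $k+1$ rings, with at least $\ell$ unselected rings between consecutive ones. For each of the $2kn$ rungs in turn, select a spoke of the appropriate direction. Proceed in cyclic order, leaving at least $2\ell+2$ unselected spokes between consecutive selections. As the rung, use the part of its spoke that lies between the two relevant rings.

Each rung has at least $\ell$ inner nodes. Each stretch of a ring between rung ends has at least $2\ell+2$ inner nodes, which leaves room to designate the exits and entries. For $k=0$, a single long ring suffices. To obtain two cylinders, use two disjoint ranges of rings. ∎

Partition each sector into *segments*: a singleton for each node of $Q$, and the set of inner nodes for each edge of $Q$. The **layout** of a disjoint union of cylinders is the structure on its nodes that has

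- a unary predicate for each node and each edge of $Q$, marking the corresponding segments,
- the path order within each segment, and
- the binary relations "in the same sector" and "in the next sector".

The edge relation $f$ is first-order definable in the layout.

**Lemma 5.2.** *There are first-order formulas $\lambda_0,\dots,\lambda_k$, depending only on $k$, that define $r_0,\dots,r_k$ in the layout of every cylinder. In the layout of any disjoint union of cylinders, $\lambda_0(u,v)$ holds whenever $u$ is an entry and $v$ is an exit.*

*Proof.* Let $|X|\le k$. Call an $f^X$-walk *short* if it visits main nodes at most $(k+2)|Q|$ times, where $|Q|$ is the number of nodes of $Q$. The existence of a short walk from $u$ to $v$ is first-order in the layout, because the rest of the walk consists of boundedly many intervals of segments. Call a sector *clean* if it contains no node of $X$. Our formula says that

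- there is a short walk from $u$ to $v$, or
- there are short walks from $u$ to an entry of a clean sector, and from an exit of a clean sector to $v$.

The second assertion of the lemma is immediate.

In a single cylinder, one of the $k+1$ cycles formed by the lanes misses $X$. In $f^X$, every entry of a clean sector reaches this cycle, and this cycle reaches every exit of a clean sector. So the formula implies $R_X(u,v)$.

Conversely, take a simple $f^X$-path from $u$ to $v$. Suppose that it crosses no clean sector from an entry to an exit. At most $k$ sectors are not clean, so the path meets at most $k+2$ sectors and is short. If it does cross a clean sector, the same count shows that its part up to the first such crossing is short, and so is its part after the last. ∎

The **skeleton** of a union of cylinders is the graph of its sectors under the relation "next". It is a union of directed cycles. We write $\equiv_q$ for agreement on first-order formulas of quantifier rank at most $q$.

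**Lemma 5.3.** *Let $\ell\ge2^q$. Consider two unions of cylinders made of $\ell$-sectors, each with some distinguished sectors. If the skeletons are $\equiv_q$, then so are the layouts, with the main nodes of those sectors distinguished.*

*Proof.* Duplicator chooses the sector by her strategy on the skeletons, and within it the segment with the same name. She chooses the node by playing a separate game on each pair of matched segments. Two matched segments are both singletons or both linear orders of size at least $2^q$, so she wins each of these games. ∎

### 5.2 The Converse Implications

*Proof of $(2)\Rightarrow(1)$.* Suppose that $\mathcal C$ has precise updates of order $k$. Since $\mathcal C$ is closed under edge removal, we can compose the update formulas $k+1$ times. This gives a $\tau_k$-formula for reachability after the removal of $k+1$ given edges. By Lemma 5.2, on cylinders it is equivalent to a formula about the layout, of some rank $q$.

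Take a $(3m,2^q)$-cylinder in $\mathcal C$, with $m$ large, and remove the $k+1$ edges from $B_{3m-1}$ to $B_0$. The first entry of $B_m$ still reaches the first entry of $B_{2m}$, but not conversely. By Hanf's theorem, the skeleton with $(B_{3m-1},B_0,B_m,B_{2m})$ distinguished is $\equiv_q$ to the skeleton with $(B_{3m-1},B_0,B_{2m},B_m)$ distinguished. By Lemma 5.3, the formula gives the same answer in both directions. This is a contradiction. ∎

*Proof of $(3)\Rightarrow(1)$.* Suppose that the $\tau_k$-sentence $\sigma$ is exact for $\mathcal C$. In $\sigma$, replace $f$ by its definition in the layout, and each $r_j$ by $\lambda_j$. Call the result $\sigma^*$, and let $q$ be its rank.

For large $n$, one directed $n$-cycle is $\equiv_q$ to two disjoint directed $n$-cycles. Take an $(n,2^q)$-cylinder $G_1\in\mathcal C$, and a disjoint union $G_2\in\mathcal C$ of two such cylinders. The layout of $G_1$ satisfies $\sigma^*$ by Lemma 5.2. So does the layout of $G_2$, by Lemma 5.3.

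Thus the formulas $\lambda_j$ define an expansion of $G_2$ that satisfies $\sigma$. In this expansion, $r_0$ holds from an entry of one cylinder to an exit of the other. It is therefore not $G_2[k]$, which contradicts exactness. ∎

This completes the proof of Theorem 2.1.

**Corollary 5.4.** *The least order at which the class of all finite graphs of directed treewidth at most $w$ has precise updates lies between $w$ and $4w+4$.*

*Proof.* The upper bound is part of Theorem 2.1. The argument against order $k$ used only cylinders with $k+1$ lanes and their subgraphs. These become acyclic when the entries of one sector are deleted. By (D3), they belong to the class whenever $k<w$. ∎

## 6. Derived Predicates on General Graphs

One might hope to pass the limit of Theorem 2.1 by choosing different predicates. Let FO(TC) be first-order logic over $\{f\}$, extended by the operator that forms the reflexive, transitive closure of a formula $\psi(\bar p,u,v)$. Here $u$ and $v$ are single variables, $\bar p$ is a tuple of parameters, and the operator may be nested. A **derived predicate** is a relation of any arity defined by such a formula. Nelson's predicates are examples.

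**Theorem 6.1.** *For every finite set $\Delta$ of derived predicates, there is an $M$ with the following property. No first-order formula over $f$ and $\Delta$ defines, in all finite graphs, reachability after the removal of $M$ given edges. This remains true if the initial graph is required to be symmetric and 6-regular.*

*Consequently, no finite set of derived predicates that includes reachability has first-order update formulas for edge removal on all finite graphs.*

The second statement follows from the first by composing update formulas. For the first, we construct graphs with a small cut that the predicates in $\Delta$ cannot detect. We identify simple undirected graphs with symmetric graphs, and use girth and distance in the undirected sense.

Call a finite 6-regular graph **$g$-robust** if its girth exceeds $g$ and the following holds. For every set $N$ of at most $g$ nodes, there is a set $K$ of nodes that is disjoint from $N$, omits at most $18|N|$ nodes, and induces a connected, non-bipartite graph.

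**Lemma 6.2.** *Let $m=9g+1$. There are $g$-robust graphs of arbitrarily large girth in which the removal of $2m$ undirected edges leaves exactly two components, of equal size.*

*Proof.* Lubotzky, Phillips and Sarnak [LPS88] construct connected 6-regular graphs $B$ of arbitrarily large girth in which all adjacency eigenvalues other than 6 have absolute value at most $2\sqrt5$. Let such a graph $B$ have $n$ nodes, where $n$ is large compared with $g$. The standard eigenvalue bounds [HLW06] give two facts:

- every set $U$ with $|U|\le n/2$ has at least $(3-\sqrt5)|U|\ge 3|U|/4$ edges leaving it;
- every independent set has at most $2\sqrt5\,n/(6+2\sqrt5)<0.43n$ nodes.

Let $N$ be a set of $a\le g$ nodes of $B$. By the first fact, any union of components of $B-N$ with at most $n/2$ nodes has at most $8a$ nodes. Some component has more than $n/2$ nodes, since otherwise we could form a union of size between $8a+1$ and $16a$. This large component therefore omits at most $9a$ nodes of $B$.

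By the second fact, deleting a bounded number of nodes cannot make $B$ bipartite, and in particular cannot make it a forest. By the Erdős–Pósa theorem [EP65], a graph without $m$ disjoint cycles becomes a forest after the deletion of a number of nodes bounded in terms of $m$. So $B$ has $m$ disjoint cycles. Let $F$ consist of one edge from each of them. Then $B-F$ is connected.

Define $G$ on $V(B)\times\{0,1\}$. For each edge $uv$ of $B$, join $(u,i)$ to $(v,i)$ if $uv\notin F$, and to $(v,1-i)$ if $uv\in F$. Then $G$ is 6-regular, and its girth is at least that of $B$. Removing the $2m$ edges that come from $F$ leaves two copies of $B-F$.

Given a set $N$ of at most $g$ nodes of $G$, delete its projection from $B$, and let $K_0$ be the large component. Put $K=K_0\times\{0,1\}$. This set avoids $N$ and omits at most $18|N|$ nodes.

Since $K_0$ omits fewer than $m$ nodes, it contains one of the $m$ cycles. That cycle has exactly one edge in $F$, so it lifts to a path from some $(v,0)$ to $(v,1)$. Hence $K$ induces a connected graph. This graph contains a copy of $B$ with at most $9g+m$ nodes deleted, so it is not bipartite. ∎

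**Lemma 6.3.** *For every FO(TC) formula, there are a number $g$ and a first-order formula that is equivalent to it on all $g$-robust graphs.*

*Proof.* A $g$-robust graph is also $g'$-robust for $g'\le g$. By induction, it therefore suffices to treat the closure of a first-order formula $\psi(\bar p,u,v)$.

By Gaifman's theorem, there is a $\rho$ such that, within any one graph, the truth of $\psi$ depends only on the isomorphism type of the $\rho$-neighborhood of its arguments. Put $t=2\rho+1$. Fix $\bar p$, and let $\Psi$ be the graph with edge relation $\psi(\bar p,\cdot,\cdot)$. Call a node *far* if its distance from every entry of $\bar p$ exceeds $t$.

Let $N$ be the set of nodes within distance $2t$ of $\bar p$. Its size is at most a constant $a$ that depends only on $\psi$. Take $g$ large compared with $a$ and $t$. Since the girth exceeds $g$, the truth of $\psi(\bar p,u,v)$ for far nodes $u,v$ depends only on $\min(\mathrm{dist}(u,v),\,t+1)$.

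We claim that either every simple path of $\Psi$ has at most $2a$ edges, or some strong component of $\Psi$ omits at most $18a$ nodes. If no edge of $\Psi$ joins two distinct far nodes, the first alternative holds, because at most $a$ nodes are not far. So suppose that an edge joins two far nodes at distance $j\ge1$.

If $j>t$, then all far pairs at distance greater than $t$ are edges of $\Psi$. The graph is large, so for any two far nodes there is a third at distance greater than $t$ from both. Hence all far nodes lie in one strong component.

If $j\le t$, then all far pairs at distance $j$ are edges of $\Psi$. Take $K$ as in the definition of robustness for $N$, and let $u,x,v$ be a path of length 2 in $K$. Starting at $x$, walk $j-1$ steps without backtracking, beginning in a direction other than $u$ or $v$. The end of this walk is far and has distance $j$ from both $u$ and $v$. So $u$ and $v$ lie in the same strong component of $\Psi$. Since $K$ induces a connected, non-bipartite graph, any two of its nodes are joined by a walk of even length in $K$. Thus $K$ lies in one strong component. This proves the claim.

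Put $h=18a+1$. Under either alternative, $u$ reaches $v$ in $\Psi$ if and only if

- there is a path with at most $h$ edges from $u$ to $v$, or
- some simple path with $h$ edges starts at $u$, and some simple path with $h$ edges ends at $v$.

Indeed, a shortest path from $u$ to $v$ yields one of these conditions. The second condition cannot hold under the first alternative. Under the second alternative, both of its paths meet the large strong component. The two conditions are first-order, which proves the lemma. ∎

*Proof of Theorem 6.1.* By Lemma 6.3, choose $g$ so that all predicates in $\Delta$ are first-order definable on $g$-robust graphs. Let $M=4(9g+1)$, the number of directed edges in the cut of Lemma 6.2.

Suppose that $\theta(\bar e,u,v)$ defines reachability after the removal of the $M$ edges whose ends are listed in $\bar e$. On $g$-robust graphs, $\theta$ is equivalent to a first-order formula over $f$ alone. Let $\rho$ be a locality radius for that formula.

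Take a graph from Lemma 6.2 whose girth is large compared with $\rho$ and $M$, and let $\bar e$ list its cut. Choose $u$ and $v$ on one side of the cut, and $v'$ on the other, at distance greater than $2\rho+1$ from each other and from $\bar e$. The tuples $(\bar e,u,v)$ and $(\bar e,u,v')$ have isomorphic $\rho$-neighborhoods, so $\theta$ agrees on them. But after the removal, $u$ reaches $v$ and does not reach $v'$. ∎

The proof uses the defining formulas of $\Delta$ only on the initial graph. It therefore also rules out auxiliary relations that are initialized in FO(TC) on an arbitrary graph and may afterwards depend on the history.

## 7. Related Work

**First-Order Axiomatizations of Reachability.** The closest work is that of Nelson [Nel83] and Lev-Ami et al. [LIR+09]. The latter prove correctness on finite models for the acyclic and functional cases. They also derive update formulas from the coloring axioms for edge addition, and for edge removal in acyclic functional graphs and trees. Sections 3 and 4 extend both kinds of result to every bounded directed treewidth. The generality has a small cost: we use order 1 for acyclic graphs and order 2 for functional graphs, one more than the specialized axioms need. Exactness on finite models is a different notion from the TC-completeness studied in [LIR+09], and we make no claim about the latter.

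**Dynamic Maintenance of Transitive Closure.** First-order maintenance was developed by Dong and Su [DS95] and by Patnaik and Immerman [PI97]. Hesse [Hes03] treats functional graphs, with quantifier-free updates. Datta et al. [DKM+18] maintain reachability on all graphs, starting from the edgeless graph, by means of linear algebra. Their auxiliary relations are not derived predicates, so there is no conflict with Theorem 6.1.

Grädel and Siebertz [GS12] study updates that start from an arbitrary unordered graph. They maintain undirected reachability with history-independent auxiliary relations initialized in fixed-point logic. Theorem 6.1 shows that FO(TC), as defined here, cannot replace that initialization.

Composing updates and then applying locality is a standard method for lower bounds; see Dong, Libkin and Wong [DLW95]. Other lower bounds for reachability restrict the arity of the auxiliary relations or forbid quantifiers in the updates [ZS15, SVZ18]. Theorem 6.1 allows both arbitrary arity and quantifiers, and restricts how the relations are defined.

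**Separator Logic.** The undirected counterparts of Nelson's predicates are the atoms of separator logic, introduced by Bojańczyk [Boj21] and by Schirrmacher, Siebertz and Vigny [SSV22]. The latter show that the hierarchy by order is strict on all graphs and collapses on trees. Undirected connectivity after deleting nodes can also be defined from an additional depth-first forest order [MOS+26]. Part (4) of Theorem 2.1 identifies the subgraph-closed classes of directed graphs on which the predicates of one fixed order define all the others, with no additional structure.

## 8. Conclusion

Acyclic graphs and functional graphs share one reason for their good behavior: any sufficiently large set of nodes can be split. This yields both precise updates and an exact finite axiomatization. Among subgraph-closed classes, Nelson's predicates have these properties precisely when the directed treewidth is bounded.

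The following questions are left open.

- What is the exact order needed at width $w$? Corollary 5.4 determines it for updates up to a constant factor.
- On which classes can the update formulas be made quantifier-free?
- Does Theorem 6.1 extend to transitive closure over tuples, or to heaps in which each pointer field is a separate relation?
- Is there a subgraph-closed class of unbounded directed treewidth on which some other finite set of derived predicates, including reachability, has precise updates?
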